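# Extreme value types and the multipliers of integral penalty methods in convex semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integral penalty method produces measures whose limit points are Lagrange multipliers. We determine the penalty functions $\theta$ for which these measures converge on all regular problems, meaning problems with a Slater point, a strongly unique solution and finitely many active indices, all interior and nondegenerate. For index sets of dimension at least two, the exact condition is that $\theta'$ be regularly varying or of Gumbel type at $+\infty$. We identify the limit, which is the same for all smoothings of the $L^1$ penalty. In dimension one either tail of $\theta'$ can decide, depending on the parameters, and only the pure powers give convergence for all admissible parameters. For regularly varying $\theta'$ we also treat nondegenerate boundary indices in dimension at least two and, under conditions on the volume of nearly active indices, infinite active sets.

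*Key words:* convex semi-infinite programming; penalty methods; dual convergence; regular variation; extreme value theory

*MSC Subject Classification:* Primary: 90C34, 90C25; Secondary: 26A12

## 1. Introduction

Our subject is the convex semi-infinite program

$$(P)\qquad \min\{h(x)\mid g(t,x)\le 0\ \ \forall t\in T\}.$$

Here $T\subset\mathbb R^m$ is a nonempty compact set with $T=\operatorname{cl}\operatorname{int}T$, the functions $h$ and $g(t,\cdot)$ are convex and $C^1$ on $\mathbb R^n$, and $g$ and $\nabla_xg$ are continuous.

Let $\mathcal F$ be the class of nonconstant, nondecreasing, convex $C^1$ functions $\theta:\mathbb R\to\mathbb R_+$ with $\theta(-\infty)=0$. Write $\theta\in\mathcal F_1$ if $\theta'$ is bounded, and $\theta\in\mathcal F_2$ otherwise. At Step $k$, the algorithm IPSALG of Auslender, Goberna and López [5] approximately minimizes

$$R_k(x):=h(x)+\frac{\gamma_k}{\delta_k}\int_T\theta(\delta_kg(t,x))\,dt+\epsilon_k\|x\|^2 .$$

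It returns a point $x^k$ and a measure $\sigma^k$ with

$$\|\nabla R_k(x^k)\|\le\sqrt2\,\epsilon_k,\qquad \sigma^k(dt)=\gamma_k\theta'(\delta_kg(t,x^k))\,dt. \tag{1}$$

We call any such sequence a *run*. The positive parameters always form an *admissible schedule*, by which we mean the conditions of [5]: $\epsilon_k\to0$, $\gamma_k/\delta_k\to0$, and $\gamma_k\to\infty$ if $\theta\in\mathcal F_1$, while $\inf_k\gamma_k>0$ if $\theta\in\mathcal F_2$.

The dual theorem of [5] treats all $\theta\in\mathcal F$ alike. Under Slater's condition and level boundedness, $\{\sigma^k\}$ is bounded and its weak\* limit points belong to the dual optimal set $S_D$. We ask: *for which penalty functions does $\{\sigma^k\}$ converge, and to which multiplier?*

We answer this for *regular* problems, which have a Slater point, a strongly unique solution, and finitely many active indices, all interior and nondegenerate. The answer involves the domains of attraction of extreme value theory and the quantity

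$$\beta_k:=\gamma_k\delta_k^{-m/2}.$$

(a) Let $m\ge2$. The multipliers converge on all regular problems and for all admissible schedules if and only if $\theta'$ is regularly varying or of Gumbel type at $+\infty$. Otherwise, for each schedule with $\beta_{k+1}/\beta_k\to1$, there is a regular linear problem in two variables, with polynomial data, on which every run diverges.

(b) If $m\ge2$ and $\theta'$ varies regularly with index $\kappa$, the limit on a regular problem minimizes
$$\sum_j\lambda_j^{1+\rho}(\det H_j)^{\rho/2},\qquad \rho=\frac1{\kappa+m/2},$$
over $S_D$. Here $\lambda_j$ is the mass and $H_j$ the Hessian of the slack at the $j$th active index. In particular, all of $\mathcal F_1$ selects the same multiplier.

(c) Let $m=1$. The right tail of $\theta'$ decides if $\beta_k\to0$, and the left tail decides if $\beta_k\to\infty$. Convergence on all regular problems for all admissible schedules holds if and only if $\theta(u)=C(u^+)^p$ with $C>0$ and $p>1$.

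For finitely many constraints, convergence of dual penalty paths to a distinguished multiplier was proved by Cominetti and San Martín [8] and by Auslender, Cominetti and Haddou [3]. Alvarez, Carrasco and Champion [2] extended it to sequences generated by general penalty algorithms. These works give sufficient conditions. In semi-infinite programming, the integral exponential penalty was studied in [12] and integral entropic smoothing in [14], while the sequel [4] to [5] concerns the Remez-type algorithm. We know of no earlier characterization of the penalty functions that give dual convergence. Further comparisons are made in Comments 1–3.

Section 2 contains the material on tails. Section 3 proves convergence, and Section 4 proves the converse statements. Section 5 deals with boundary indices and infinite active sets.

## 2. Preliminaries

The letter $C$ denotes positive constants, $|B|$ is the Lebesgue measure of a set $B$, and convergence of measures is weak\*. For $\theta\in\mathcal F$, convexity gives

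$$0\le\theta'(u)\le\theta(0)/|u|\qquad\forall u<0. \tag{2}$$

Put $u_0:=\inf\{u:\theta'(u)>0\}\ge-\infty$. The *right end* is the limit $u\to+\infty$, and the *left end* is the limit $u\downarrow u_0$.

**Definition 2.1.** We say that $\theta$ has *index* $\kappa$ at an end in the following cases.

- The end is $+\infty$ and $0\le\kappa<\infty$, or it is $-\infty$ and $-\infty<\kappa\le-1$, and $\theta'(vu)/\theta'(u)\to v^\kappa$ for all $v>0$.
- The end is a finite $u_0$, $0\le\kappa<\infty$, and $\theta'(u_0+v(u-u_0))/\theta'(u)\to v^\kappa$ for all $v>0$.
- $\kappa=\infty$ (Gumbel type) and, for some positive function $\tau$,
$$\theta'(u+v\tau(u))/\theta'(u)\to e^v\qquad\forall v\in\mathbb R. \tag{3}$$

We speak of the *right index* and the *left index*. Apart from the case $\kappa=0$, an index exists exactly when $1/\theta'(u)$, respectively $\theta'(-u)$, is the upper tail of a law in a maximum domain of attraction [9, Theorem 1.2.1].

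We use the following classical facts; see [9, Theorems B.2.1, B.2.2 and 1.2.6, and Lemma 1.2.9].

**Proposition 2.1.** *(i) Let $U$ be increasing on $(0,\infty)$ and let $d>0$. Suppose that $(U(xv)-U(x))/d(x)$ has, as $x\to\infty$, a finite limit for every $v>0$, not constant in $v$. Then one of the following holds:*

- *$U$ varies regularly with positive index;*
- *$U(\infty)$ is finite and $U(\infty)-U$ varies regularly with negative index;*
- *the limit is a positive multiple of $\log v$, and $|U(x)|+d(x)+1/d(x)=O(x^\eta)$ for every $\eta>0$.*

*(ii) If (3) holds at an end, then $\tau$ can be chosen locally absolutely continuous, with $\tau'\to0$, with $\tau\to0$ if the end is finite, and with $\theta'(u)\sim C\exp\int_{u_1}^u dv/\tau(v)$ for some $u_1$.*

For $\alpha\in\{\frac12,1,\frac32,\dots\}$ define

$$I_\alpha f(u):=\alpha\int_0^\infty f(u-r)r^{\alpha-1}dr,\qquad \Phi=\Phi_\alpha:=I_\alpha f,\quad\text{where } f:=\begin{cases}\theta',&\alpha=\frac12,\\ \theta'\mathbf 1_{(0,\infty)},&\alpha\ge1.\end{cases} \tag{4}$$

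The function $\Phi$ is finite by (2). It is continuous, increases from $0$ to $+\infty$, and is strictly increasing where positive. Let $q=q_\alpha:(0,\infty)\to\mathbb R$ be its inverse. For $q(s)$, the right end means $s\to\infty$. The left end means $s\to0$, and is considered only for $\alpha=\frac12$.

Since $\Phi(u)\ge\theta'(u/2)(u/2)^\alpha$ for $u>0$, we have, as $s\to\infty$,

$$q(s)=O(s^{1/\alpha}),\qquad\text{and}\quad q(s)=o(s^{1/\alpha})\ \text{ if }\theta\in\mathcal F_2. \tag{5}$$

For $\alpha=\frac12$, (2) gives $\Phi(u)\le C|u|^{-1/2}$ when $u<0$. Also $\Phi(u)\le\theta'(u)(u-u_0)^{1/2}$ when $u>u_0>-\infty$. Hence, as $s\to0$,

$$q(s)\to u_0,\qquad |q(s)|=O(s^{-2}),\qquad q(s)-u_0\ge s^2/C\ \text{ if $u_0$ is finite}. \tag{6}$$

Set $\ell_\rho(\lambda):=\operatorname{sign}(\rho)\lambda^\rho$ for $\rho\ne0$, and $\ell_0:=\log$.

**Lemma 2.1.** *At a given end, the following are equivalent:*

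*(i) $\theta$ has an index $\kappa$.*

*(ii) For some positive function $d$, the quotient $(q(s\lambda)-q(s))/d(s)$ has a finite limit for every $\lambda>0$, not constant in $\lambda$.*

*In that case, with $\rho=1/(\kappa+\alpha)$,*

$$q(s\lambda)=b(s)+d(s)\big(\ell_\rho(\lambda)+o(1)\big)\qquad\forall\lambda>0, \tag{7}$$

*for the following choices. If $\kappa$ is finite, $b=u_0$ at a finite end, $b=0$ at an infinite end, and $d(s)=|q(s)-b|$. If $\kappa=\infty$, then $b(s)=q(s)$ and $d(s)=\tau(q(s))$, with $\tau$ as in Proposition 2.1(ii).*

**Proof.** 1) Assume (i). Put $D=|u-b|$ if $\kappa$ is finite, and $D=\tau(u)$ otherwise. We claim that

$$\Phi(u)=D^\alpha\theta'(u)\,\alpha\int_0^\infty\frac{f(u-Dr)}{\theta'(u)}\,r^{\alpha-1}dr\sim CD^\alpha\theta'(u). \tag{8}$$

At the right end, the values of $f$ on a fixed half-line $(-\infty,u_1]$ contribute $O(u^{\alpha-1})=o(\Phi(u))$ to $\Phi(u)$, so they may be ignored.

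If $0\le\kappa<\infty$, only $r<1$ remains, and there the quotient in (8) is at most $1$ and tends to $(1-r)^\kappa$. If $\kappa\le-1$, it tends to $(1+r)^\kappa$, and Potter's inequality [9, Proposition B.1.9] bounds it by $2(1+r)^{-3/4}$.

If $\kappa=\infty$, the quotient tends to $e^{-r}$. Fix $0<\eta<1/\alpha$. While $u-Dr$ stays in a neighborhood of the end where $|\tau'|\le\eta$, we have $\tau(u-Dr)\le D(1+\eta r)$. Proposition 2.1(ii) then bounds the quotient by $C(1+\eta r)^{-1/\eta}$. In all cases dominated convergence proves (8).

For finite $\kappa$, (8) shows that $\Phi$ varies regularly in $D$ with index $\kappa+\alpha\neq0$. For $\kappa=\infty$ we have $\tau(u+v\tau(u))\sim\tau(u)$, so (3) holds with $\Phi$ in place of $\theta'$. Inversion gives (7), and hence (ii).

2) Assume (ii). Apply Proposition 2.1(i) to $U(x)=q(x)$ or $U(x)=-q(1/x)$. We obtain (7) for some real $\rho$. If $\rho\ne0$, then $b$ and $d$ are as stated for finite $\kappa$. If $\rho=0$, then $b=q$ and $d$ is some positive function. By (5) and (6), the number $\kappa:=1/\rho-\alpha$, read as $\infty$ when $\rho=0$, lies in the range allowed by Definition 2.1.

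Put $f_s(v):=d(s)^\alpha f(b(s)+d(s)v)/s$. Inverting (7) gives

$$I_\alpha f_s(v)=\Phi(b(s)+d(s)v)/s\to H(v)\qquad\forall v\in J.$$

Here $H(v)$ equals $(v^+)^{1/\rho}$, $e^v$ or $(-v)^{1/\rho}$ according as $\rho>0$, $\rho=0$ or $\rho<0$. The interval $J$ is $\mathbb R$ in the first two cases and $(-\infty,0)$ in the third. Moreover $H=I_\alpha f_*$, where $f_*(v)$ is $Cv^\kappa\mathbf 1_{v>0}$, $Ce^v$ or $C(-v)^\kappa$, respectively.

3) The functions $f_s$ are nondecreasing. They are locally bounded on $J$, uniformly near the end, because $\eta^\alpha f_s(v)\le I_\alpha f_s(v+\eta)$. By Helly's theorem, every sequence of values of $s$ tending to the end has a subsequence along which $f_s\to\tilde f$ pointwise. For $R>2|v|$, the values of $f_s$ on $(-\infty,-R]$ contribute at most $3^\alpha I_\alpha f_s(-R/2)$ to $I_\alpha f_s(v)$. Since $H(-\infty)=0$, it follows that $I_\alpha\tilde f=H$. In particular $\tilde f(-\infty)=0$.

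This equation determines $\tilde f$ almost everywhere. Indeed, for $r>0$ the function $\Delta=\tilde f-\tilde f(\cdot-r)$ is nonnegative and integrable near $-\infty$. By Tonelli's theorem, $I_\alpha(H-H(\cdot-r))$ is a fixed multiple of the $2\alpha$-fold primitive of $\Delta$. This primitive is finite, by integrability if $2\alpha=1$ and by the form of $H$ otherwise. So $H$ determines $\Delta$, and we let $r\to\infty$.

Thus $f_s\to f_*$ at the continuity points of $f_*$. Wherever $f_*(v)>0$ we get

$$\theta'(b(s)+d(s)v)/\theta'(q(s))\to f_*(v)/f_*(\ell_\rho(1)).$$

Since $q(s)$ covers a neighborhood of the end, this is (i). $\square$

## 3. Convergence of the multipliers

We translate the solution to the origin, and write

$$\psi(t):=-g(t,0),\quad A:=\{t\in T:\psi(t)=0\},\quad a(t):=\nabla_xg(t,0),\quad c:=-\nabla h(0).$$

Problem $(P)$ is *regular* if the following assumptions hold.

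$(A_1)$ There is $\hat x$ with $g(t,\hat x)<0$ for all $t\in T$.

$(A_2)$ The origin is feasible and $c\in\operatorname{int}\operatorname{cone}a(A)$.

$(A_3)$ $A=\{t_1,\dots,t_N\}\subset\operatorname{int}T$, the function $g$ is $C^2$ near each $(t_j,0)$, and each $H_j:=\nabla^2\psi(t_j)$ is positive definite.

Assumption $(A_2)$ is the usual condition for strong uniqueness. It gives

$$\langle a(t),y\rangle\le0\ \ \forall t\in A\quad\text{and}\quad\langle c,y\rangle\ge0\quad\Longrightarrow\quad y=0. \tag{9}$$

So $0$ is the only solution of $(P)$. Under $(A_1)$ and $(A_2)$ we have $c\ne0$, and $S_D$ consists of the measures $\sigma\ge0$ on $A$ with $\int a\,d\sigma=c$.

**Remark 3.1.** Suppose that $A$ is finite and that every family of at most $n$ active gradients is linearly independent. Then $(A_2)$ holds whenever the multiplier is not unique, because the average of two distinct multipliers charges more than $n$ indices.

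For affine constraints the next lemma is contained in [5, Theorems 5.1 and 5.2]. We include the short proof for convex ones.

**Lemma 3.1.** *Under $(A_1)$ and $(A_2)$, every run satisfies $x^k\to0$, and $\{\sigma^k\}$ is bounded, with all its limit points in $S_D$.*

**Proof.** By (1) and strong convexity, $R_k(x^k)\le R_k(0)+\epsilon_k\le h(0)+o(1)$. Suppose that $\|x^k\|\ge r>0$ along a subsequence. By convexity, $y^k=rx^k/\|x^k\|$ satisfies $R_k(y^k)\le h(0)+o(1)$. A limit point $y$ of $\{y^k\}$ is feasible, because $T=\operatorname{cl}\operatorname{int}T$ and $\gamma_k\theta(\delta_k\eta)/\delta_k\to\infty$ for every $\eta>0$. Also $h(y)\le h(0)$, which contradicts uniqueness.

Now (1) gives $\int\nabla_xg(t,x^k)\,d\sigma^k\to c$, and (2) gives $\int g(t,x^k)^-d\sigma^k\le|T|\theta(0)\gamma_k/\delta_k\to0$. By the gradient inequality, $\int g(t,\hat x)\,d\sigma^k$ is bounded below. So $\{\sigma^k\}$ is bounded, and the two limits place its limit points in $S_D$. $\square$

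For the rest of this section $(P)$ is regular, $\alpha=m/2$ and $a_j:=a(t_j)$. We identify $S_D$ with the polytope

$$\Lambda:=\Big\{\lambda\in\mathbb R^N_+:\sum_j\lambda_ja_j=c\Big\}.$$

Take small disjoint closed balls $U_j$ around the points $t_j$, and set

$$G_j(x):=\max_{t\in U_j}g(t,x),\qquad V_j(r,x):=|\{t\in U_j:g(t,x)\ge G_j(x)-r\}|.$$

For $x$ near $0$, the implicit function theorem shows that the maximizer is unique and $C^1$ in $x$. Taylor's formula then gives, as $x\to0$ and $r\downarrow0$,

$$G_j(x)=\langle a_j,x\rangle+O(\|x\|^2),\qquad V_j(r,x)=(w_j+o(1))r^\alpha. \tag{10}$$

Here $w_j=C_m(\det H_j)^{-1/2}$, where $C_m$ is the volume of a ball of radius $\sqrt2$. Define

$$\lambda_j^k:=w_j\beta_k\Phi(\delta_kG_j(x^k)). \tag{11}$$

**Lemma 3.2.** *For each $j$, $\sigma^k(U_j)-\lambda_j^k\to0$. Hence $\{\lambda^k\}$ is bounded and has the same limit points as $\{\sigma^k\}$.*

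**Proof.** We drop the indices of $\gamma,\delta,\beta$, and write $G=G_j(x^k)$ and $u=\delta G$. By Tonelli's theorem,

$$\sigma^k(U_j)=\gamma\int V_j(G-v/\delta,x^k)\,d\theta'(v).$$

Given $\eta\in(0,1)$, choose $r_0>0$ such that $V_j(r,x)/(w_jr^\alpha)\in[1-\eta,1+\eta]$ for $0<r\le2r_0$ and $x$ near $0$. For large $k$ we have $|G|\le r_0/2$. By (2), the range $v\le-\delta r_0$ contributes $O(\gamma/\delta)$. The rest lies within the factors $1\pm\eta$ of

$$w_j\beta\int_{-\delta r_0}^u(u-v)^\alpha d\theta'(v)=w_j\beta\,\alpha\int_{-\delta r_0}^u\theta'(v)(u-v)^{\alpha-1}dv+O(\gamma/\delta),$$

where (2) also bounds the boundary term.

To reach $\lambda_j^k$ we must add the range $v<-\delta r_0$ if $\alpha=\frac12$, and remove the range $v<0$ if $\alpha\ge1$. On the range concerned, $(u-v)^{\alpha-1}=O(\delta^{\alpha-1})$ and the integral of $\theta'$ is at most $\theta(0)$. The change is therefore $O(\gamma/\delta)$. Since $\gamma/\delta\to0$, the masses $\sigma^k(U_j)$ are bounded and $\eta$ is arbitrary, the result follows. $\square$

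Let $\phi_\rho$ be a primitive of $\ell_\rho$, extended to $0$ by its limit, and put

$$E_\rho(\lambda):=\sum_jw_j\phi_\rho(\lambda_j/w_j).$$

This is a power divergence from $w$, and a relative entropy when $\rho=0$. Let $\omega\in\{-1,0,1\}$, with $\omega=0$ if $\rho<0$. Define

$$\Lambda_\omega:=\operatorname{argmin}\Big\{\omega\sum_j\lambda_j\ \Big|\ \lambda\in\Lambda\Big\},\qquad \lambda[\rho,\omega]:=\operatorname{argmin}\{E_\rho(\lambda)\mid\lambda\in\Lambda_\omega\}.$$

The last minimizer exists and is unique by strict convexity. The value $\phi_\rho(0)$ is infinite only for $\rho\le-1$, and then $\Lambda_\omega=\Lambda$ contains a positive vector by $(A_2)$.

**Lemma 3.3.** *Suppose that $d_k>0$ and*

$$q(\lambda/\beta_k)=b_k+d_k(\ell_\rho(\lambda)+o(1))\quad\forall\lambda>0,\qquad (|b_k|+d_k)^2=o(d_k\delta_k). \tag{12}$$

*Suppose also that $b_k\equiv0$ if $\omega=0$, and that $\omega b_k/d_k\to+\infty$ otherwise. Then $\sigma^k\to\lambda[\rho,\omega]$.*

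**Proof.** 1) Pass to a subsequence with $\lambda^k\to\bar\lambda\in\Lambda$, and put $v_j^k:=(\delta_kG_j(x^k)-b_k)/d_k$. By (11), (12) and monotonicity,

$$v_j^k\to\ell_\rho(\bar\lambda_j/w_j)\ \text{ if }\bar\lambda_j>0,\qquad \limsup_kv_j^k\le\ell_\rho(0)\ \text{ if }\bar\lambda_j=0, \tag{13}$$

where $\ell_\rho(0):=\ell_\rho(0^+)\in\{0,-\infty\}$.

We claim that $\|x^k\|=O((|b_k|+d_k)/\delta_k)$. Otherwise, by (10) and (13), some limit point $y$ of $x^k/\|x^k\|$ satisfies $\langle a_j,y\rangle\le0$ for all $j$, with equality when $\bar\lambda_j>0$. Then $\langle c,y\rangle=0$, contrary to (9).

2) Let $\mu\in\Lambda$. Since $\sum_j(\mu_j-\bar\lambda_j)a_j=0$, (10) gives

$$\sum_j(\mu_j-\bar\lambda_j)G_j(x^k)=O(\|x^k\|^2). \tag{14}$$

By part 1 and (12), the right side is $o(d_k/\delta_k)$. Therefore

$$\frac{b_k}{d_k}\sum_j(\mu_j-\bar\lambda_j)+\sum_j(\mu_j-\bar\lambda_j)v_j^k\to0 .$$

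By (13), the upper limit of the second sum is at most

$$L(\mu):=\sum_{j:\,\mu_j\ne\bar\lambda_j}(\mu_j-\bar\lambda_j)\ell_\rho(\bar\lambda_j/w_j)<+\infty.$$

So the first term is bounded below for every $\mu\in\Lambda$, which shows that $\bar\lambda\in\Lambda_\omega$. For $\mu\in\Lambda_\omega$ the first term vanishes, and hence $L(\mu)\ge0$. When $\rho<0$, the choice of a positive $\mu$ shows that $\bar\lambda$ is positive. Thus $E_\rho(\bar\lambda)$ is finite in all cases, and convexity gives $E_\rho(\mu)\ge E_\rho(\bar\lambda)+L(\mu)\ge E_\rho(\bar\lambda)$ on $\Lambda_\omega$. $\square$

**Theorem 3.1.** *Let $(P)$ be regular. In each of the following cases, every run satisfies $\sigma^k\to\lambda[\rho,\omega]$ with $\rho=1/(\kappa+m/2)$.*

*(i) $\beta_k\to0$, which is automatic for $m\ge2$, and $\theta$ has right index $\kappa$. Here $\omega=0$ if $\kappa<\infty$, and $\omega=1$ if $\kappa=\infty$.*

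*(ii) $m=1$, $\beta_k\to\infty$, and $\theta$ has left index $\kappa$. Here $\omega=0$ if $\kappa\le-1$, and $\omega=\operatorname{sign}u_0$ if $0\le\kappa<\infty$. If $\kappa=\infty$, then $\omega=-1$ for $u_0<0$ and $\omega=1$ for $u_0\ge0$.*

**Proof.** Lemma 2.1, with $s=1/\beta_k$, provides the expansion in (12). We check the other hypotheses of Lemma 3.3.

1) Let $\kappa$ be finite and $b_k\equiv0$. We need $d_k=o(\delta_k)$. At the right end, (5) gives $d_k/\delta_k=O(\gamma_k^{-1/\alpha})$, with $o$ in place of $O$ for $\theta\in\mathcal F_2$. This tends to zero by admissibility. At the end $-\infty$, (6) gives $d_k/\delta_k=O(\gamma_k^2/\delta_k^2)$. At the end $u_0=0$ we have $d_k\to0$.

2) Let $\kappa$ be finite and $b_k\equiv u_0\ne0$. Then $d_k\to0$, and (6) gives $d_k\delta_k\ge(\delta_k/\gamma_k)^2/C\to\infty$.

3) Let $\kappa=\infty$. Admissibility gives $|\log\beta_k|=O(\log\delta_k)$. By Proposition 2.1(i), $|b_k|+d_k+1/d_k=O(\delta_k^\eta)$ for every $\eta>0$, so (12) holds. By Proposition 2.1(ii), $\tau(u)=o(|u|)$ at an infinite end and $\tau(u)=o(u-u_0)$ at a finite one. Hence $\omega b_k/d_k=\omega b_k/\tau(b_k)\to+\infty$. $\square$

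**Remark 3.2.** The six penalty functions listed in [5] give the following pairs $(\rho,\omega)$.

| $\theta(u)$ | $\beta_k\to0$ | $m=1,\ \beta_k\to\infty$ |
|---|---|---|
| $\log(1+e^u)$ | $(2/m,\,0)$ | $(0,\,-1)$ |
| $\frac12(u+\sqrt{u^2+4})$ | $(2/m,\,0)$ | $(-2/3,\,0)$ |
| $\frac14(u+1)^2$ on $[-1,1]$, $u^+$ elsewhere | $(2/m,\,0)$ | $(2/3,\,-1)$ |
| $\frac12(u^+)^2$ | $(2/(m+2),\,0)$ | $(2/3,\,0)$ |
| $(u^+)^3$ | $(2/(m+4),\,0)$ | $(2/5,\,0)$ |
| $e^u$ | $(0,\,1)$ | $(0,\,-1)$ |

The first three are Chen–Mangasarian smoothings [6], for which $\theta'$ is a distribution function. Their left tails are of Gumbel, Fréchet and Weibull type, respectively. Every $\theta\in\mathcal F_1$ has right index $0$, so for $m\ge2$ the smoothing kernel has no effect on the limit. For $m=1$, the exponential penalty selects a multiplier of least total mass if $\gamma_k^2/\delta_k\to0$, and one of greatest total mass if $\gamma_k^2/\delta_k\to\infty$.

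**Comment 1.** Identifying a dual limit through a secondary strictly convex problem is the approach of [8], [3] and [2]. In our setting the multipliers are singular with respect to $dt$, and the secondary problem comes from the fractional integral $\Phi$ rather than from $\theta'$ itself. This is why $m$ enters the exponent. Results of the kind of Lemma 2.1, on the invariance of domains of attraction under fractional integration, were obtained for beta-scaled random variables by Hashorva and Pakes [10].

## 4. Necessity of the tail conditions

We first construct *test problems* on an arbitrary index set $T$. Let $N\ge2$, let $a_1,\dots,a_N$ lie in an open half-space bounded by a hyperplane through $0$, and let $c\in\operatorname{int}\operatorname{cone}\{a_j\}$. Choose distinct points $t_j\in\operatorname{int}T$, and a polynomial map $a(\cdot)$ with value $a_j$ and zero derivative at $t_j$. For positive numbers $\pi_j$ put

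$$\psi(t)=\Big(\sum_j\pi_j\prod_{i\ne j}\|t-t_i\|^2\Big)\prod_j\|t-t_j\|^2,\qquad g(t,x)=\langle a(t),x\rangle-\psi(t),\qquad h(x)=-\langle c,x\rangle.$$

This problem is regular. For $(A_1)$, take a small $\hat x$ with $\langle a_j,\hat x\rangle<0$ for all $j$. The weights $w_j>0$ can be prescribed freely through the $\pi_j$. Each $t_j$ is a critical point of $g(\cdot,x)$ for every $x$, so $G_j(x)=\langle a_j,x\rangle$ exactly for $x$ near $0$.

**Theorem 4.1.** *Fix $T$, $\theta\in\mathcal F$ and an admissible schedule with $\beta_{k+1}/\beta_k\to1$. Suppose that either*

*(i) $\beta_k\to0$ and $\theta$ has no right index, or*

*(ii) $m=1$, $\beta_k\to\infty$ and $\theta$ has no left index.*

*Then there is a regular linear problem on $T$, with two variables, three active indices and polynomial data, on which $\{\sigma^k\}$ diverges in every run.*

**Proof.** Suppose that each test problem with $n=2$ and $N=3$ has a convergent run. We prove condition (ii) of Lemma 2.1, with $\alpha=m/2$, which gives a contradiction. Limits in $s$ are taken at the end approached by $s_k:=1/\beta_k$. For $\xi,\zeta>0$ consider

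$$M_s(\xi,\zeta):=\frac1s\,\Phi\Big(\frac{q(s\xi)+q(s\zeta)}2\Big).$$

This mean lies between $\xi$ and $\zeta$, is nondecreasing in both, and satisfies $M_s(r\xi,r\zeta)=rM_{rs}(\xi,\zeta)$.

1) *The means converge.* Take the test problem with

$$a_1=(1,0),\quad a_2=(0,1),\quad a_3=(\tfrac12,\tfrac12),\quad c=(\xi,\zeta),\quad w=(1,1,\eta),$$

and a run with $\lambda^k\to\bar\lambda$. By (11), $\lambda_3^k\le\eta\max\{\lambda_1^k,\lambda_2^k\}$ for large $k$. Also $\bar\lambda_1+\bar\lambda_3/2=\xi$ and $\bar\lambda_2+\bar\lambda_3/2=\zeta$. Given $r>1$, we can therefore choose $\eta$ so small that $\lambda_1^k/\xi$ and $\lambda_2^k/\zeta$ eventually lie in $[1/r,r]$. Then (11) gives

$$M_{s_k}(\lambda_1^k,\lambda_2^k)=\lambda_3^k/\eta\to L:=\bar\lambda_3/\eta .$$

The function $W(s):=sM_s(\xi,\zeta)$ is nondecreasing, and

$$W(s_k/r)\le s_k\lambda_3^k/\eta\le W(rs_k).$$

Since $s_{k+1}/s_k\to1$, we obtain

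$$L/r\le\liminf M_s(\xi,\zeta)\le\limsup M_s(\xi,\zeta)\le rL.$$

As $r>1$ is arbitrary, $M:=\lim M_s$ exists. It is positively homogeneous and nondecreasing, hence continuous. By monotonicity the convergence is locally uniform.

2) *If $\xi<\zeta$, then $\xi<M(\xi,\zeta)<\zeta$.* By homogeneity take $(\xi,\zeta)=(1,y^2)$ with $y>1$. Put $D(s):=q(sy)-q(s)$, fix a positive integer $l$, and let $r=y^{1/l}$.

If $M(1,y^2)=1$, then $M_s(1,y^2)<r$ near the end, that is,

$$q(sy^2)-q(sr)<q(sr)-q(s).$$

Replace $s$ by $sr^i$ for $0\le i<l$. Each left side is at least $D(sy)$, and the right sides add up to $D(s)$. Thus $lD(sy)\le D(s)$ near the end, and so $D(sy)/D(s)\to0$.

If $M(1,y^2)=y^2$, then near the end

$$q(sy^2/r)-q(s)<q(sy^2)-q(sy^2/r).$$

Replacing $s$ by $sr^{-i}$ and adding gives $lD(s)\le D(sy)$, and so $D(sy)/D(s)\to\infty$.

In either case, list the increments of $q$ over the intervals $[y^i,y^{i+1}]$ in the order in which these approach the end. They either grow faster than every geometric sequence or decay faster than every geometric sequence. Growth contradicts the upper bounds in (5) and (6). Decay means that $q$ tends to a finite limit faster than every power of $s$. This is impossible at the right end, where $q\to\infty$, and at the left end by the last bound in (6).

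3) *The normalized increments converge.* Fix $y>2$ and define an increasing homeomorphism $Q_s:[1/y,y]\to[0,1]$ by

$$Q_s(\lambda):=\frac{q(s\lambda)-q(s/y)}{q(sy)-q(s/y)}.$$

Its inverse $K_s$ satisfies

$$K_s(0)=1/y,\qquad K_s(1)=y,\qquad K_s\Big(\frac{v+v'}2\Big)=M_s(K_s(v),K_s(v')).$$

By part 1 and induction, $K_s$ converges on the dyadic rationals to a function $K$, which satisfies the same relations with $M$. By part 2, $K$ is strictly increasing.

Moreover $K$ has no jump. Consider dyadic intervals, each one half of the preceding one. The values of $K$ at their left and right endpoints tend to limits $\xi\le\zeta$, and the values at their midpoints tend to $M(\xi,\zeta)$. Each midpoint is an endpoint of the next interval, so $M(\xi,\zeta)\in\{\xi,\zeta\}$. By part 2, $\xi=\zeta$.

Thus $K$ extends to a homeomorphism and $Q_s\to K^{-1}$. Consequently

$$\frac{q(s\lambda)-q(s)}{q(2s)-q(s)}=\frac{Q_s(\lambda)-Q_s(1)}{Q_s(2)-Q_s(1)}$$

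has a finite, strictly increasing limit on $[1/y,y]$. Since $y$ is arbitrary, condition (ii) of Lemma 2.1 holds. $\square$

**Theorem 4.2.** *Fix $T\subset\mathbb R^m$ and $\theta\in\mathcal F$. Consider the property that $\{\sigma^k\}$ converges for every regular problem on $T$, every admissible schedule and every run.*

*(i) If $m\ge2$, the property holds if and only if $\theta$ has a right index.*

*(ii) If $m=1$, it holds if and only if $\theta(u)=C(u^+)^p$ for some $C>0$ and $p>1$.*

**Proof.** 1) Statement (i) follows from Theorem 3.1 and from Theorem 4.1, applied with $\delta_k=k$ and $\gamma_k=\sqrt k$.

2) Let $m=1$ and $\theta(u)=C(u^+)^p$ with $p>1$. Then $q(s)$ is a multiple of $s^\rho$, where $\rho=1/(p-\frac12)<2$. So (12) holds with $b_k=0$ and $d_k=q(1/\beta_k)=O(\delta_k^{\rho/2})$, and Lemma 3.3 applies to every admissible schedule.

3) Conversely, let $m=1$ and assume the property. Fix $r>1$, and take the test problem with $n=1$, $a_1=1$, $a_2=r$, $c=1$ and $w=(1,1)$. Put $\Psi(u):=\Phi(u)+r\Phi(ru)$.

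For $\beta>0$ use the schedule $\delta_k=k$, $\gamma_k=\beta\sqrt k$. Lemma 3.2 gives $\beta\Psi(\delta_kx^k)\to1$. Hence $\delta_kx^k$ tends to the solution $u$ of $\Psi(u)=1/\beta$, and $\lambda_1^k\to\Phi(u)/\Psi(u)$.

Interlacing two runs produces a run for an admissible schedule, so this limit cannot depend on $\beta$. Thus $\Phi/\Psi$ is constant on $\{\Psi>0\}$. Since $\Phi$ is positive and strictly increasing for large $u$, we get

$$\Phi(ru)=\chi(r)\Phi(u)\quad\forall u\in\mathbb R,\qquad\text{with }\chi(r)>1.$$

It follows that $\Phi(0)=0$ and that $\chi$ is multiplicative and increasing on $(1,\infty)$. Therefore $\Phi$ is a multiple of a power of $u^+$. So is $\theta$, because Tonelli's theorem gives $I_{1/2}\Phi=\frac\pi4\theta$. The exponent of $\theta$ exceeds $1$ since $\theta$ is $C^1$. $\square$

**Remark 4.1.** Analyticity of $\theta$ does not prevent divergence. The function $\theta(u)=e^u(3+\sin u)$ is strictly convex and belongs to $\mathcal F_2$. Its derivative grows too fast to vary regularly. Condition (3), taken along $u\in2\pi\mathbb N$, would force $\theta'$ to be an exponential. So $\theta$ has no right index.

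**Comment 2.** Limits of nonlinear averages occur in [3] and in Cominetti [7] as *hypotheses* for the convergence of primal paths. In Theorem 4.1 their existence is *deduced* from convergence of the multipliers. Páles and Pasteczka [13] showed that convergence of the normalized increments of a generator, to a continuous strictly monotone function, makes the rescaled means converge to a power mean. Parts 2 and 3 of our proof go in the opposite direction. The dyadic construction is classical in the theory of means; see Aczél [1].

## 5. Boundary indices and infinite active sets

When the right index is finite, $(A_3)$ can be weakened. This case includes all of $\mathcal F_1$ and all power penalties.

Call an active index $t_j\in\partial T$ *nondegenerate* if $T$ is a $C^2$ domain near $t_j$, the function $g$ has a $C^2$ extension near $(t_j,0)$, $\nabla\psi(t_j)\ne0$, and $\psi|_{\partial T}$ has a positive definite Hessian at $t_j$. Flatten the boundary, so that $T$ is locally $\{(t',z):z\ge0\}$. The maximizer of $g(\cdot,x)$ on $U_j\cap T$ is then a point $(t'(x),0)$, and

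$$G_j(x)-g(t,x)=(1+o(1))\big(B(t'-t'(x))+Cz\big)$$

for a positive definite quadratic form $B$. Hence (10) holds with some $w_j>0$ and with the exponent $\alpha_1:=(m+1)/2$ in place of $\alpha_0:=m/2$. The proof of Lemma 3.2 treats each index separately. It remains valid if (11) is read with $\gamma_k\delta_k^{-\alpha_1}\Phi_{\alpha_1}$ in place of $\beta_k\Phi$ at boundary indices.

**Theorem 5.1.** *Let $m\ge2$, assume $(A_1)$ and $(A_2)$, and let $\theta$ have a finite right index $\kappa$. Suppose that $A$ consists of finitely many interior indices $t_j$, $j\in J_0$, as in $(A_3)$, and finitely many nondegenerate boundary indices $t_j$, $j\in J_1$. Put*

$$\rho_i:=\frac1{\kappa+\alpha_i},\qquad E^i(\lambda):=\sum_{j\in J_i}w_j^{-\rho_i}\lambda_j^{1+\rho_i},\qquad i=0,1.$$

*Then in every run $\sigma^k$ converges to the unique minimizer of $E^0$ over $\operatorname{argmin}_\Lambda E^1$.*

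**Proof.** 1) Set $r_i=r_i^k:=q_{\alpha_i}(\delta_k^{\alpha_i}/\gamma_k)/\delta_k$. Then $\delta_kr_i\to\infty$, and $r_i\to0$ by (5). By (8), both quantities $\gamma_k\theta'(\delta_kr_i)r_i^{\alpha_i}$ have finite positive limits.

If $r_0/r_1$ were bounded away from zero along a subsequence, the quotient of the quantity for $i=0$ by that for $i=1$ would be at least $r_1^{-1/2}/C\to\infty$. So $r_0=o(r_1)$. Then $\theta'(\delta_kr_0)\le\theta'(\delta_kr_1)$ for large $k$, whence $r_1^{\alpha_1}=O(r_0^{\alpha_0})$. As $\alpha_1<2\alpha_0$, we get $r_1^2=o(r_0)$.

2) Let $\lambda^k\to\bar\lambda$ along a subsequence. For $j\in J_i$, the numbers $v_j^k:=G_j(x^k)/r_i$ satisfy (13) with $\rho=\rho_i$. As in Lemma 3.3, $\|x^k\|=O(r_1)$, so the sum in (14) is $o(r_0)$.

Divide (14) by $r_1$ and take upper limits. This gives $\langle\nabla E^1(\bar\lambda),\mu-\bar\lambda\rangle\ge0$ for all $\mu\in\Lambda$, so $\bar\lambda$ minimizes $E^1$. If $\mu$ is another minimizer, strict convexity gives $\mu_j=\bar\lambda_j$ for $j\in J_1$. Dividing (14) by $r_0$ now yields $\langle\nabla E^0(\bar\lambda),\mu-\bar\lambda\rangle\ge0$. Strict convexity in the remaining coordinates finishes the proof. $\square$

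**Remark 5.1.** With boundary indices, the exponential penalty can diverge in every dimension $m\ge2$. Let $T$ be the unit ball, $e$ a unit vector, $n=1$, and

$$h(x)=-x,\qquad g(t,x)=\Big(1+\frac{\langle e,t\rangle}{m-1/2}\Big)x-\|t\|^2(1-\langle e,t\rangle).$$

The active indices are $0$ and $e$, with gradients $a_0=1$ and $a_1=1+1/(m-\frac12)$. Take $\theta=\exp$ and $\gamma_k=\delta_k^\zeta$ with $0\le\zeta<1$. Lemma 3.2 forces $\delta_kx^k\to+\infty$, and (11) gives

$$\log\lambda_i^k=(a_i+o(1))\delta_kx^k-(\alpha_i-\zeta)\log\delta_k+O(1).$$

The larger of these two logarithms stays bounded. So all the mass goes to the index with the smaller value of $(\alpha_i-\zeta)/a_i$. This is $e$ for $\zeta=0$, and $0$ for $\zeta=\frac12$. Interlacing the two runs gives divergence.

We now allow infinite or degenerate active sets, without any smoothness in $t$. Put $V(r):=|\{t\in T:\psi(t)\le r\}|$, and consider the following assumption.

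$(A_4)$ As $r\downarrow0$, $V(r)=O(r)$ and $V$ varies regularly with some real index $\alpha\ge1$. The uniform probability measures on $\{\psi\le r\}$ converge to a measure $\nu$, and $c\in\operatorname{int}\operatorname{cone}a(\operatorname{supp}\nu)$.

For example, let $A\subset\operatorname{int}T$ be a compact smooth manifold of codimension $d\ge2$, and let $\psi$ be smooth with positive definite normal Hessian $H^\perp$. Then $(A_2)$ implies $(A_4)$, with $\alpha=d/2$ and with $\nu$ proportional to $(\det H^\perp)^{-1/2}$ times the surface measure.

**Theorem 5.2.** *Assume $(A_1)$, $(A_2)$ and $(A_4)$, and let $\theta$ have a finite right index $\kappa$. Then $S_D$ contains exactly one measure of the form*

$$\big(\langle a(t),z\rangle^+\big)^{\kappa+\alpha}\nu(dt),\qquad z\in\mathbb R^n,$$

*and $\sigma^k$ converges to it in every run.*

**Proof.** 1) Since $V(r)\le Cr$ for $r\ge0$, for each $K\ge0$ we have

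$$\gamma_k\int_T\theta'\big(K-\tfrac12\delta_k\psi(t)\big)dt=\gamma_k\int_{-\infty}^KV\Big(\frac{2(K-v)}{\delta_k}\Big)d\theta'(v)\le C\theta(K)\frac{\gamma_k}{\delta_k}\to0. \tag{15}$$

Put $r_k:=\|x^k\|$, and choose $L>0$ with $|g(t,x^k)+\psi(t)|\le Lr_k$ on $T$ for all $k$. If $\delta_kr_k$ were bounded along a subsequence, (15) would give $\sigma^k(T)\to0$ there, although $c\ne0$. Hence $\delta_kr_k\to\infty$.

2) Pass to a subsequence with $\sigma^k\to\sigma$ and $x^k/r_k\to y$. With $p(t):=\langle a(t),y\rangle$ we have, uniformly on $T$,

$$g(t,x^k)=r_k(p(t)+o(1))-\psi(t).$$

By (15), the $\sigma^k$-mass of $\{g(\cdot,x^k)\le-\psi/2\}$ tends to zero. This set contains $\{\psi>2Lr_k\}$ and, for each $\eta>0$, it eventually contains $\{p<-\eta\}$. Thus $\sigma\{p<0\}=0$, and $\langle c,y\rangle=\int p\,d\sigma\ge0$. By the cone condition in $(A_4)$, $p$ is positive somewhere on $\operatorname{supp}\nu$.

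3) Restrict $dt/V(r_k)$ to $B_k:=\{\psi\le2Lr_k\}$, and take its image under $t\mapsto(t,\psi(t)/r_k)$. These images converge to $\nu(dt)\otimes\alpha v^{\alpha-1}dv$ on $T\times[0,2L]$. Indeed, for continuous $\varphi$ and $v>0$, $(A_4)$ gives

$$\frac1{V(r_k)}\int_{\{\psi\le vr_k\}}\varphi\,dt\to v^\alpha\int\varphi\,d\nu.$$

The functions $u\mapsto\theta'(\delta_kr_ku)/\theta'(\delta_kr_k)$ are uniformly bounded on bounded sets. They tend to $u^\kappa\mathbf 1_{u>0}$ locally uniformly on $\mathbb R\setminus\{0\}$. The set $\{v=p(t)\}$ is null for the limit measure. Therefore

$$\frac{\sigma^k|_{B_k}}{\gamma_k\theta'(\delta_kr_k)V(r_k)}\to C(p^+)^{\kappa+\alpha}\nu\ne0 .$$

Since also $\sigma^k|_{B_k}\to\sigma$, the measure $\sigma$ has the required form.

4) Suppose that $z$ and $z'$ both give elements of $S_D$, and put $\chi(u)=(u^+)^{\kappa+\alpha}$. Then

$$\int\big(\chi(\langle a,z\rangle)-\chi(\langle a,z'\rangle)\big)\langle a,z-z'\rangle\,d\nu=0 .$$

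As $\chi$ is nondecreasing, the two densities agree $\nu$-almost everywhere. So $\{\sigma^k\}$ has a single limit point. $\square$

**Comment 3.** In the manifold example, $\nu$ is the limit of Gibbs measures found by Hwang [11]. Theorem 5.2 shows how the moment constraint of the dual problem tilts this measure. The conditions of this section are sufficient only. Remark 5.1 shows that Gumbel type is no longer enough once boundary indices are allowed, and we have not determined which penalties of that type still give convergence there.

## References

[1] J. Aczél, *On mean values*, Bull. Amer. Math. Soc. **54** (1948), 392–400.

[2] F. Alvarez, M. Carrasco and T. Champion, *Dual convergence for penalty algorithms in convex programming*, J. Optim. Theory Appl. **153** (2012), 388–407.

[3] A. Auslender, R. Cominetti and M. Haddou, *Asymptotic analysis for penalty and barrier methods in convex and linear programming*, Math. Oper. Res. **22** (1997), 43–62.

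[4] A. Auslender, A. Ferrer, M. A. Goberna and M. A. López, *Comparative study of RPSALG algorithm for convex semi-infinite programming*, Comput. Optim. Appl. **60** (2015), 59–87.

[5] A. Auslender, M. A. Goberna and M. A. López, *Penalty and smoothing methods for convex semi-infinite programming*, Math. Oper. Res. **34** (2009), 303–319.

[6] C. Chen and O. L. Mangasarian, *A class of smoothing functions for nonlinear and mixed complementarity problems*, Comput. Optim. Appl. **5** (1996), 97–138.

[7] R. Cominetti, *Nonlinear averages and convergence of penalty trajectories in convex programming*, Lecture Notes in Econom. and Math. Systems **477** (1999), 65–78.

[8] R. Cominetti and J. San Martín, *Asymptotic analysis of the exponential penalty trajectory in linear programming*, Math. Programming **67** (1994), 169–187.

[9] L. de Haan and A. Ferreira, *Extreme value theory: an introduction*, Springer, New York, 2006.

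[10] E. Hashorva and A. G. Pakes, *Tail asymptotics under beta random scaling*, J. Math. Anal. Appl. **372** (2010), 496–514.

[11] C.-R. Hwang, *Laplace's method revisited: weak convergence of probability measures*, Ann. Probab. **8** (1980), 1177–1182.

[12] C. J. Lin, S. C. Fang and S. Y. Wu, *An unconstrained convex programming approach to linear semi-infinite programming*, SIAM J. Optim. **8** (1998), 443–456.

[13] Zs. Páles and P. Pasteczka, *On the homogenization of means*, arXiv:1811.09879 (2018).

[14] M. Xu, S.-Y. Wu and J. J. Ye, *Solving semi-infinite programs by smoothing projected gradient method*, Comput. Optim. Appl. **59** (2014), 591–616.
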